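# A Necessary and Sufficient Semi-Definite Programming Test for Stability of a Class of Linear PDEs of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study well-posed linear 1-D PDEs with polynomial data, of any order, whose leading coefficient is invertible and diagonalizable with constant multiplicities. We construct a hierarchy of semi-definite programs whose feasibility implies exponential decay at a prescribed rate. We then prove that the hierarchy recovers the exact decay rate if the undamped waves have commensurate travel times, or if the resolvent satisfies a smoothing estimate. Within the class above, this covers all scalar equations, all first-order systems, all parabolic systems and all even-order systems with two components, including beam and Schrödinger equations. The boundary conditions may be coupled or conservative. The programs use finitely many real constants, taken as exact, and the integer relations among the travel times. Examples show that non-algebraic data are unavoidable and that the converse can fail when neither hypothesis holds.

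## I. INTRODUCTION

Semi-Definite Programs (SDPs) can prove stability of a Partial Differential Equation (PDE) without discretizing it. In [2], the Fundamental Theorem of Calculus (FTC) turns Lyapunov inequalities into Sum-of-Squares (SOS) constraints. Gahlawat and Valmorbida [1] treated systems of any order, using Lyapunov Functionals (LFs) with polynomial multipliers and kernels, together with *slack integrals* that vanish under the boundary conditions. Their main result [1, Theorem 4] states that feasibility of an SDP implies exponential stability. The partial integral equation framework [3] later gave general tests of this kind, which now address several notions of stability [4] and well-posedness [5].

The SDPs in these works are sufficient conditions. Necessity has been proved for a hierarchy of matrix inequalities for time-delay systems [6]. For first-order dissipative port-Hamiltonian systems, exponential stability is characterized in [7], [8] by conditions on the fundamental matrix at every frequency, which do not form a finite convex program. We know of no necessary and sufficient SDP hierarchy in the literature that covers dispersive equations of arbitrary order.

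### A. Contribution

We give an SDP test that is necessary and sufficient for decay faster than a given rate (Theorem 5). Sufficiency requires well-posedness and a condition on the leading coefficient (Assumption 1). Necessity also requires one of the conditions (C1), (C2) of Section II. One of them holds automatically for each class listed in the abstract.

The test of [1] must be changed to obtain such a result, since it fails at every degree for a stable scalar heat equation (Example 1). We keep its FTC and boundary slack integrals, let them depend on the frequency, and certify a resolvent bound in place of an LF. Two further integral inequalities handle high frequencies. The new test certifies a family of hyperbolic systems of which any sound hierarchy with semialgebraic data certifies only countably many members (Example 2).

Several tools are classical. The high-frequency diagonalization goes back to Birkhoff [9], frequency-dependent quadratic forms to Kreiss [10], and the treatment of exponentials as additional variables to the theory of difference equations [11]. The main new step is Theorem 3. It transfers a lower bound that may degenerate at high frequency from a transcendental set to a semialgebraic one. This is what allows us to treat dispersive equations without smoothing.

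### B. Outline

Section II reduces stability to an integral inequality with a parameter. Section III constructs the high-frequency inequalities, and Section IV the slack integrals. Section V contains the main result and the examples. Auxiliary proofs are in the Appendix.

### C. Notation

Functions are complex valued. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\mathcal L_2(0,1)$, $\mathcal H^k$ for the Sobolev spaces, and a prime for $\partial_x$. We set $U^b=\operatorname{col}(U(1),U(0))$ and, as in [1],
$$w_\alpha=\operatorname{col}(w,\dots,\partial_x^\alpha w),\qquad w_\alpha^b=(w_{\alpha-1})^b,\qquad \bar w_\alpha=\operatorname{col}(w_\alpha,w_\alpha^b).$$
For a vector $\tau$ and a scalar $\rho$, the exponential $e^{-\rho\tau}$ is taken entrywise. For a multi-index $a$ we write $\zeta^a=\prod_j\zeta_j^{a_j}$. The letters $c,C$ denote positive constants that do not depend on the frequency or on the functions being estimated.

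## II. PROBLEM STATEMENT

Let $\alpha,\beta\ge1$ and $n=\alpha\beta$. We consider
$$\partial_tw=\mathcal Aw=\sum_{k=0}^\alpha A_k(x)\partial_x^kw,\qquad w\in\mathcal B=\{w\in\mathcal H^\alpha:Fw_\alpha^b=0\},\tag{1}$$
where the $A_k$ are real polynomial $\beta\times\beta$ matrices and $F\in\mathbb R^{n\times2n}$. The following is assumed throughout.

**Assumption 1.** The operator $\mathcal A$ with domain $\mathcal B$ generates a strongly continuous semigroup on $\mathcal L_2$. For every $x\in[0,1]$, the matrix $A_\alpha(x)$ is invertible and diagonalizable over $\mathbb C$, and its number of distinct eigenvalues does not depend on $x$.

The eigenvalues and eigenprojections of $A_\alpha$ are then smooth in $x$. Let $\omega_0$ be the growth bound of the semigroup. Thus $\omega_0<-\delta$ means that $\|w(\cdot,t)\|\le Ce^{-\delta_1t}\|w(\cdot,0)\|$ for some $\delta_1>\delta$. We write $N(s)=\|(s-\mathcal A)^{-1}\|$.

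We call an eigenvalue $a(x)$ of $A_\alpha(x)$ *undamped* if $i^\alpha a(x)$ is purely imaginary for all $x$. Its *travel time* is $\int_0^1|a(x)|^{-1/\alpha}dx$. Our converse needs one of two conditions.

- **(C1)** The travel times of the undamped eigenvalues, if there are any, are rational multiples of one another.
- **(C2)** For some $\omega>\omega_0$, we have $\sup_{|\nu|\ge1}|\nu|^{(\alpha-1)/\alpha}N(\omega+i\nu)<\infty$.

We will return to the following systems in Section V.

*Example 1:* A **heat equation with a coupled boundary condition**,
$$\partial_tw=w''-w,\qquad w(0)=0,\qquad w'(0)=w'(1).$$

*Example 2:* A **hyperbolic system**, with $\theta_1,\theta_2>0$,
$$\partial_tw_1=-(1+\theta_1x)w_1',\qquad \partial_tw_2=\theta_2w_2',\qquad w_1(0)=-w_2(1)=w_1(1)+w_2(0).$$
Here $w_1,w_2$ denote the two components of the state.

*Example 3:* A **pair of Airy equations**, with $\Theta=\operatorname{diag}(1,\theta)$, $\theta\in[2,3]$ and $b=\operatorname{col}(1,1)$,
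$$\partial_tw=-\Theta w''',\quad w(1)=-w(0),\quad w'(1)=-w'(0),\quad \Theta\big(w''(1)+w''(0)\big)=-bb^Tw(0).$$

Fix $\delta\in\mathbb R$. Let $\mathcal C$ be the closed sector $|\arg\rho|\le\pi/(2\alpha)$, whose edges have directions $\lambda_\pm=e^{\pm i\pi/(2\alpha)}$. For $\rho\in\mathcal C$ we always write
$$s=\rho^\alpha-\delta,\qquad h=\frac1{1+\rho},\qquad r=|h|\in(0,1],\qquad f=sw-\sum_{k=0}^\alpha A_k\partial_x^kw.$$
Then $s$ ranges over $\operatorname{Re}s\ge-\delta$, and high frequency means small $r$.

**Theorem 1.** *We have $\omega_0<-\delta$ if and only if there is $\gamma>0$ such that*
$$\int_0^1\big(\gamma|f|^2-|w|^2\big)dx\ge0\qquad\forall\rho\in\mathcal C,\ w\in\mathcal B.\tag{2}$$
*In that case*
$$N(s)\le C/(1+\operatorname{Re}\rho^\alpha)\qquad\forall\rho\in\mathcal C.\tag{3}$$

*Proof.* If $\omega_0<-\delta$, the Laplace formula for the resolvent gives (3), and hence (2).

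Conversely, (2) makes $s-\mathcal A$ injective. The homogeneous differential equation has $n$ independent solutions and there are $n$ boundary conditions, so $s-\mathcal A$ is also surjective. Thus $N(s)\le\sqrt\gamma$ for $\operatorname{Re}s\ge-\delta$. By the Gearhart–Prüss theorem [12, Theorem V.1.11], a semigroup on a Hilbert space whose resolvent exists and is bounded on the open right half-plane has negative growth bound. Apply this to $\mathcal A+\delta$. ∎

**Problem:** Find SDPs whose feasibility implies (2), and one of which is feasible whenever (2) holds.

## III. NON-NEGATIVE INTEGRAL INEQUALITIES

We first write the resolvent equation as a first-order system. Put
$$W=\operatorname{col}(W_0,\dots,W_{\alpha-1}),\qquad W_k=(1+\rho)^{\alpha-1-k}\partial_x^kw.$$
Then $W_k'=(1+\rho)W_{k+1}$ for $k<\alpha-1$, and
$$A_\alpha W_{\alpha-1}'=\big(\rho(1-h)^{\alpha-1}-\delta h^{\alpha-1}\big)W_0-\sum_{k<\alpha}h^{\alpha-1-k}A_kW_k-f.$$
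Since $\rho h=1-h$, this has the form
$$W'=MW-EA_\alpha^{-1}f,\qquad M=\rho M_0(x)+M_1(x,h).\tag{4}$$
Here $E=\operatorname{col}(0,\dots,0,I_\beta)$, and $M_1$ is a polynomial in $h$ with smooth coefficients. The matrix $M_0$ has identity blocks on its superdiagonal, $A_\alpha^{-1}$ in its lower left corner, and zeros elsewhere.

The distinct eigenvalues $\mu_1(x),\dots,\mu_q(x)$ of $M_0$ are the $\alpha$-th roots of the eigenvalues of $A_\alpha^{-1}$. By Assumption 1 there is a smooth invertible $Y(x)$ with $YM_0Y^{-1}=\Lambda=\operatorname{diag}(\mu_jI)$.

Order the columns of $F$ by decreasing order of derivative and bring $F$ to reduced row echelon form. It has rank $n$, because the resolvent set is not empty. Substitute $\partial_x^kw=h^{\alpha-1-k}W_k$ and divide each row by the power of $h$ at its pivot. The boundary conditions become
$$\hat F(h)W^b=0,$$
where $\hat F$ has degree less than $\alpha$ in $h$ and its pivot columns form an identity matrix.

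The next lemma is proved in the Appendix.

**Lemma 1.** *There are signs $\varepsilon_j=\pm1$ such that $\operatorname{Re}(\varepsilon_j\rho\mu_j(x))>0$ for all $x\in[0,1]$ and all $\rho$ in the interior of $\mathcal C$.*

**Lemma 2** (Birkhoff diagonalization). *There is a matrix $T(x,h)$, smooth in $x$ and polynomial of degree at most $\alpha$ in $h$, such that $T(x,0)$ is invertible and*
$$|T'+TM-\rho\Lambda T|\le Cr^\alpha\qquad\forall x\in[0,1],\ \rho\in\mathcal C.\tag{5}$$

*Proof.* Write $(Y'+YM_1)Y^{-1}=\sum_kh^kH_k$ and seek $T=\sum_{k=0}^\alpha h^kX_kY$ with $X_0$ block diagonal. As $\rho=h^{-1}-1$, it suffices to solve
$$[X_{k+1}-X_k,\Lambda]+X_k'+\sum_{l=0}^kX_lH_{k-l}=0,\qquad 0\le k<\alpha.$$
The commutator has zero diagonal blocks. The diagonal blocks of equation $k$ are therefore a linear ODE for the diagonal blocks of $X_k$. We solve it with initial value $I$ if $k=0$, and $0$ otherwise. Since $\mu_i\ne\mu_j$ for $i\ne j$, the other blocks of the equation determine the off-diagonal blocks of $X_{k+1}$. We set the diagonal blocks of $X_\alpha$ to zero. Finally, $X_0$ is invertible because its ODE is homogeneous. ∎

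Let $x_j^{\rm in}=1$ if $\varepsilon_j=1$ and $x_j^{\rm in}=0$ otherwise, and let $x_j^{\rm out}=1-x_j^{\rm in}$. Define
$$e_j(x)=\exp\Big(\rho\int_{x_j^{\rm in}}^x\mu_j\Big),\qquad \tau_j=\varepsilon_j\int_0^1\mu_j .$$
By Lemma 1, $|e_j|$ does not increase from $x_j^{\rm in}$ to $x_j^{\rm out}$. Also $e_j(x_j^{\rm out})=e^{-\rho\tau_j}$.

For $V=TW$, with blocks $V_j$, define $T_{\rm in}(h)$ and $T_{\rm out}(h)$ by
$$T_{\rm in}W^b=\operatorname{col}\big(V_j(x_j^{\rm in})\big),\qquad T_{\rm out}W^b=\operatorname{col}\big(V_j(x_j^{\rm out})\big).$$
For $\zeta\in\mathbb C^q$ let
$$Z(\zeta)=\operatorname{diag}(\zeta_jI),\qquad D(h,\zeta)=\begin{bmatrix}T_{\rm out}(h)-Z(\zeta)T_{\rm in}(h)\\ \hat F(h)\end{bmatrix}.$$

**Theorem 2.** *There is $c_1>0$ such that the forms*
$$R_1=c_1\big(|W^b|^2+|f|^2\big)-|W|^2,$$
$$R_2=c_1\big(|W|^2+r^{-2\alpha}|f|^2\big)-r^{-2\alpha}|D(h,\zeta)W^b|^2$$
*have non-negative integrals over $[0,1]$ whenever $w\in\mathcal B$, $\rho\in\mathcal C$ and $\zeta=e^{-\rho\tau}$.*

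*Proof.* By (4) and (5), $\|V'-\rho\Lambda V\|\le C(r^\alpha\|W\|+\|f\|)$. Variation of constants from $x_j^{\rm in}$ and the monotonicity of $|e_j|$ give
$$|V_j(x)-e_j(x)V_j(x_j^{\rm in})|\le C\big(r^\alpha\|W\|+\|f\|\big).$$
Taking $x=x_j^{\rm out}$ proves the claim for $R_2$.

For small $r$ the inverse of $T$ is bounded. The same estimate then gives $\|W\|\le C(|W^b|+r^\alpha\|W\|+\|f\|)$, and the middle term can be absorbed. For the remaining $\rho$ the matrix $M$ is bounded, and Gronwall's inequality applies to (4). This proves the claim for $R_1$. ∎

Theorem 2 does not use stability, and its proof gives $c_1$ in terms of bounds on the matrices above. We fix any valid $c_1$.

We next replace the transcendental relation $\zeta=e^{-\rho\tau}$ by polynomial constraints. Let
$$J_\pm=\{j:\operatorname{Re}(\lambda_\pm\tau_j)=0\},\qquad t_j=|\tau_j|.$$
If $j\in J_\pm$, Lemma 1 forces $\lambda_\pm\mu_j(x)\in i\mathbb R$ for all $x$. Hence $\mu_j^{-\alpha}$ is an undamped eigenvalue, and $t_j$ is its travel time. Since $\operatorname{Re}\tau_j>0$, the $\tau_j$ with $j\in J_+$ share one argument. The same holds for $J_-$.

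Let $\mathcal P$ be the set of $(\rho,\zeta)\in\mathcal C\times\mathbb C^q$ such that
$$|\zeta_j|^2\big(1+\operatorname{Re}(\rho\tau_j)/\alpha\big)^{2\alpha}\le1,\qquad j=1,\dots,q,\tag{6}$$
$$\zeta^a=\zeta^b\quad\text{whenever } a\cdot t=b\cdot t.\tag{7}$$
In (7), the multi-indices $a,b$ are both supported in $J_+$ or both supported in $J_-$. By Hilbert's basis theorem, finitely many of these equations imply the rest, and we fix such a finite family. We have $|\zeta_j|\le1$ on $\mathcal P$. Since $(1+y/\alpha)^\alpha\le e^y$ for $y\ge0$,
$$(\rho,e^{-\rho\tau})\in\mathcal P\qquad\forall\rho\in\mathcal C.\tag{8}$$

The following lemma, proved in the Appendix, links $D$ to the resolvent.

**Lemma 3.** *There are rational matrices $F_1(h)$ and $G(h)$, regular at $0$ and with $F_1(0)$ invertible, such that $\hat F=F_1(T_{\rm in}-GT_{\rm out})$. Let $\sigma(\rho,\zeta)$ be the least singular value of $I-G(h)Z(\zeta)$. If $r$ is small and $s$ is in the resolvent set, then*
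$$1\le C\big(1+r^{1-\alpha}N(s)\big)\big(\sigma(\rho,e^{-\rho\tau})+r^\alpha\big).\tag{9}$$

We can now show that passing to $\mathcal P$ loses nothing.

**Theorem 3.** *Suppose that $\omega_0<-\delta$ and that (C1) or (C2) holds. Then there are $c_0,r_0>0$ such that*
$$|D(h,\zeta)\xi|\ge c_0r^{\alpha-1}|\xi|$$
*for all $\xi\in\mathbb C^{2n}$ and all $(\rho,\zeta)\in\mathcal P$ with $r\le r_0$.*

*Proof.* For small $r$, the vectors $a=T_{\rm in}\xi$ and $b=T_{\rm out}\xi$ satisfy $|\xi|\le C(|a|+|b|)$. Also
$$|b-Za|+|a-Gb|\le C|D\xi|,\qquad (I-GZ)a=(a-Gb)+G(b-Za).$$
Hence $\sigma|\xi|\le C|D\xi|$. It suffices to prove that $\sigma\ge cr^{\alpha-1}$ on $\mathcal P$ for small $r$.

*Step 1: limit points.* Consider points of $\mathcal P$ along which
$$r\to0,\qquad\sigma\to0,\qquad\rho/|\rho|\to\lambda,\qquad\zeta\to\zeta^\infty.$$
Put $P(\zeta)=\det(I-G(0)Z(\zeta))$. Then $P(\zeta^\infty)=0$, so $\zeta^\infty\ne0$. If $\operatorname{Re}(\lambda\tau_j)>0$, then (6) gives $\zeta_j=O(r^\alpha)$. By Lemma 1, $\lambda$ must therefore be one of $\lambda_\pm$. The corresponding set $J=J_\pm$ is not empty, and
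$$\zeta_j=O(r^\alpha)\qquad\text{for }j\notin J.\tag{10}$$

Let $\hat\tau\neq0$ have the common argument of the $\tau_j$, $j\in J$. The half-plane $\operatorname{Re}(\rho\hat\tau)\ge0$ contains $\mathcal C$, and its boundary contains the edge $\mathbb R_+\lambda$. A point $\tilde\rho$ of this half-plane that makes a small angle $\psi$ with that edge thus lies in $\mathcal C$. It satisfies
$$\operatorname{Re}\tilde\rho^{\,\alpha}=|\tilde\rho|^\alpha\sin\alpha\psi\ge|\tilde\rho|^{\alpha-1}\operatorname{Re}(\tilde\rho\hat\tau)/|\hat\tau|.\tag{11}$$

*Step 2: the case (C2).* The resolvent identity and (3) give
$$N(s)\le\big(1+|\omega-\operatorname{Re}s|\,N(s)\big)N(\omega+i\operatorname{Im}s)\le C(1+|\operatorname{Im}s|)^{-(\alpha-1)/\alpha}.$$
Together with (3), this yields $N(s)\le Cr^{\alpha-1}$ on $\mathcal C$. By (9), $\sigma(\rho,e^{-\rho\tau})\ge c$ for small $r$.

Suppose that $\sigma$ is not bounded away from zero on $\mathcal P$ as $r\to0$. Take a sequence as in Step 1, and choose $|\hat\tau|=1$. By simultaneous Dirichlet approximation there are $\nu_k\to\infty$ with $e^{i\nu_kt_j}\to1$ for all $j\in J$.

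Given $z$ with $\operatorname{Re}z\ge0$, the points $\rho_k=z/\hat\tau+\nu_k\lambda$ lie in $\mathcal C$ for large $k$. Moreover $e^{-\rho_k\tau}\to\zeta(z)$, where $\zeta_j(z)=e^{-zt_j}$ for $j\in J$ and $\zeta_j(z)=0$ otherwise. It follows that $|P(\zeta(z))|\ge c^n$ for all such $z$. Lemma A.2, applied in the variables indexed by $J$, and (7) now give $P(\zeta^\infty)\ne0$. This is a contradiction.

*Step 3: the case (C1).* From (3) and (9), after absorbing the term $r^\alpha$, we obtain for small $r$
$$\sigma(\rho,e^{-\rho\tau})\ge c\min\{1,\ r^{\alpha-1}(1+\operatorname{Re}\rho^\alpha)\}.\tag{12}$$

Suppose the claim fails. Then for each small $\eta>0$ there is a point of $\mathcal P$ with
$$r\le\eta,\qquad\sigma\le\eta r^{\alpha-1}.$$
These conditions are semialgebraic, so the point can be chosen as a semialgebraic function of $\eta$. Such a function is continuous for small $\eta$, and bounded semialgebraic functions have limits as $\eta\to0$ [13, Chapters 3 and 6]. Step 1 therefore applies to this curve.

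By (C1) we may choose $\hat\tau$ so that $\tau_j=k_j\hat\tau$ for $j\in J$, where the $k_j$ are positive integers with greatest common divisor $1$. By (7), $\zeta_j^{k_l}=\zeta_l^{k_j}$ for $j,l\in J$. Hence $\zeta_j^\infty\ne0$ for every $j\in J$.

Take integers $l_j$ with $\sum_Jl_jk_j=1$, and write $\prod_J\zeta_j^{l_j}=e^{-z}$, where $z(\eta)$ is continuous and converges as $\eta\to0$. Using (7) again,
$$\zeta_j=e^{-k_jz},\qquad j\in J.$$

Put $y=\operatorname{Re}z$, which is non-negative and bounded, and $y_0=\operatorname{Re}(\rho\hat\tau)\ge0$. From (6),
$$1+k_jy_0\le(1+k_jy_0/\alpha)^\alpha\le e^{k_jy},$$
so $y_0\le Cy$. In particular $|\operatorname{Im}(\rho\hat\tau)|\to\infty$, while $\operatorname{Im}z$ converges. By the intermediate value theorem, $\operatorname{Im}(\rho\hat\tau-z)\in2\pi\mathbb Z$ along a sequence $\eta\to0$. Along this sequence set
$$\tilde\rho=\rho+(y-y_0)/\hat\tau.$$

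Then $\operatorname{Re}(\tilde\rho\hat\tau)=y$, so $\tilde\rho\in\mathcal C$ for small $\eta$. We compare $(\tilde\rho,e^{-\tilde\rho\tau})$ with $(\rho,\zeta)$:

- For $j\in J$ we have $e^{-\tilde\rho\tau_j}=\zeta_j$.
- For $j\notin J$ both numbers are $O(r^\alpha)$, by (10) and $\operatorname{Re}(\lambda\tau_j)>0$.
- Since $|\tilde\rho-\rho|\le Cy$, the two values of $h$ differ by at most $Cr^2y$.

The least singular value is Lipschitz in $(h,\zeta)$. Using (11) and (12) at $\tilde\rho$, and the boundedness of $y$, we get
$$c(r^{\alpha-1}+y)\le\sigma(\tilde\rho,e^{-\tilde\rho\tau})\le\eta r^{\alpha-1}+Cr^2y+Cr^\alpha.$$
As $r\le\eta$, this is impossible for small $\eta$. ∎

## IV. SLACK INTEGRALS

In this section and the next, *polynomial* means polynomial in $x$ and in the real and imaginary parts of $\rho$ and $\zeta$. Write $v=w_{\alpha-1}(x)$ and $\xi=w_\alpha^b$. Take polynomial matrices $K_1=K_1^*$ of size $n\times n$, and $K_2,B$ of size $2n\times n$. Define
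$$g(x)=v^*K_1v+2\operatorname{Re}(\xi^*K_2v),$$
$$\mathcal S=g'(x)-g(1)+g(0)+2\operatorname{Re}(\xi^*BF\xi).\tag{13}$$
These are the terms of [1, Lemmas 1 and 3], with coefficients that depend on the frequency. By the FTC,
$$\int_0^1\mathcal S\,dx=0\qquad\forall w\in\mathcal B.\tag{14}$$

We regard $\mathcal S$ as a Hermitian form in the vector $\bar w_\alpha$. Since $A_\alpha$ is invertible, we may also use the coordinates $u=\operatorname{col}(v,f,\xi)$. The vector $u$ is the product of a polynomial matrix and $\bar w_\alpha$.

On a bounded set of frequencies, slack integrals alone verify (2).

**Theorem 4.** *Suppose $\omega_0<-\delta$ and let $r_1>0$. There are $\gamma>0$ and $\mathcal S$ as in (13), independent of $\zeta$, such that*
$$Q_L=\gamma|f|^2-|w|^2+\mathcal S$$
*has a polynomial matrix in the coordinates $u$, which is positive definite for all $x\in[0,1]$ and all $\rho\in\mathcal C$ with $r\ge r_1$.*

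*Proof.* We have $v'=\tilde Mv+\tilde Ef$, where $(\det A_\alpha)\tilde M$ and $(\det A_\alpha)\tilde E$ are polynomial. Let $\Phi(x,\rho)$ solve $\Phi'=-\Phi\tilde M$ with $\Phi(0)=I$.

The solutions of $v'=\tilde Mv$ are exactly the functions for which $\Phi v$ is constant. Since $s$ is not an eigenvalue, the square matrix with block rows $[\Phi(1),\,-\Phi(0)]$ and $F$ is invertible. Hence there are continuous $L_1(\rho),L_2(\rho)$ with
$$L_1[\Phi(1),\,-\Phi(0)]+L_2F=I_{2n}.$$

First take the non-polynomial coefficients
$$K_1=e^{\kappa_1x}I,\qquad K_2=-\kappa_2L_1\Phi,\qquad B=\kappa_2L_2.$$
On the compact set under consideration they give
$$\mathcal S\ge(\kappa_1-2|\tilde M|)e^{\kappa_1x}|v|^2+(2\kappa_2-e^{\kappa_1})|\xi|^2-C_{\kappa_1,\kappa_2}|f|(|v|+|\xi|).$$
Choosing $\kappa_1$, then $\kappa_2$, then $\gamma$ large, we obtain $Q_L\ge|u|^2$.

Now approximate $K_1/\det A_\alpha$, $K_2/\det A_\alpha$ and $B$ by polynomials, uniformly together with their first $x$-derivatives. Close approximations preserve positive definiteness. The new $K_1$ and $K_2$ are polynomial multiples of $\det A_\alpha$, so the matrix of $Q_L$ in the coordinates $u$ is polynomial. ∎

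## V. MAIN RESULT

The set $\mathcal P$ is defined by finitely many inequalities $p_i\ge0$. These are two linear inequalities for $\mathcal C$, the inequalities (6), and the real and imaginary parts of (7), taken with both signs. Put $p_0=x(1-x)$.

Let $\Sigma$ be the cone of finite sums of matrices $p\,H^*H$, where $H$ is a polynomial matrix and $p$ is a product, possibly empty, of distinct $p_i$. Let $\Sigma_0$ be the scalar cone defined in the same way without $x$ and $p_0$. Elements of $\Sigma$ are positive semi-definite on $[0,1]\times\mathcal P$.

We identify a Hermitian form in $\bar w_\alpha$ with its matrix. The matrices of $R_1$ and $R_2$ are polynomial, because $r^{-2}=|1+\rho|^2$ and $D$ has degree at most $\alpha$ in $h$.

**Theorem 5.** *Let (1) satisfy Assumption 1 and let $\delta\in\mathbb R$. Consider a scalar $\gamma>0$ and the variables*
$$K_1,\ K_2,\ B\ \text{ as in (13)},\qquad m_0\in1+\Sigma_0,\qquad m_1,m_2\in\Sigma_0,\tag{15}$$
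*subject to*
$$m_0\big(\gamma|f|^2-|w|^2\big)+\mathcal S-m_1R_1-m_2R_2\in\Sigma.\tag{16}$$

1. *If (15)–(16) is feasible for some $\gamma$, then $\omega_0<-\delta$.*
2. *If $\omega_0<-\delta$ and (C1) or (C2) holds, then (15)–(16) is feasible for some $\gamma$.*

*Proof.* 1) Fix $\rho\in\mathcal C$ and $w\in\mathcal B$, and put $\zeta=e^{-\rho\tau}$. By (8), the form (16) is non-negative for every $x\in[0,1]$. Moreover $m_0\ge1$ and $m_1,m_2\ge0$, and these numbers do not depend on $x$. Integrating, and using (14) and Theorem 2, gives (2). Theorem 1 then applies.

2) Take $c_0,r_0$ from Theorem 3 and put $\kappa=(3c_1+1)/c_0^2$. Decrease $r_0$ so that $r_0\le1$ and $r_0^{-2}\ge\kappa c_1$. Take $Q_L$ from Theorem 4 with $r_1=r_0/2$, and increase $\gamma$ so that $\gamma\ge(3+\kappa)c_1+1$. Define
$$Q_H=r^{-2\alpha}\big(\gamma|f|^2-|w|^2\big)-3r^{-2}R_1-\kappa R_2.$$
In the coordinates $u$, its matrix is polynomial and does not depend on $x$.

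We have $|w|\le r^{\alpha-1}|W|$, $|v|\le|W|$ and $|\xi|\le|W^b|$. At points of $\mathcal P$ with $r\le r_0$, Theorem 3 therefore gives
$$\begin{aligned}Q_H\ge{}&\big(\gamma-(3+\kappa)c_1\big)r^{-2\alpha}|f|^2+(2r^{-2}-\kappa c_1)|W|^2\\&+(\kappa c_0^2-3c_1)r^{-2}|W^b|^2\ \ge\ |u|^2.\end{aligned}\tag{17}$$

Still in the coordinates $u$, expand $Q_L$ in the Bernstein basis:
$$Q_L=\sum_{i=0}^\ell b_i(x)Q_i(\rho),\qquad b_i(x)=\binom\ell ix^i(1-x)^{\ell-i}.$$
The $i$-th coefficient of $x^k$ is $\binom ik/\binom\ell k=(i/\ell)^k+O(1/\ell)$. Hence $Q_i(\rho)-Q_L(i/\ell,\rho)\to0$ as $\ell\to\infty$, uniformly in $i$ and for $r\ge r_0/2$. Fix $\ell$ so that every $Q_i$ is positive definite for $\rho\in\mathcal C$ with $r\ge r_0/2$.

Let $\chi=(r_0^2/(2r^2))^k$, which belongs to $\Sigma_0$. For a large integer $k$, every $Q_i+\chi Q_H$ is positive definite on all of $\mathcal P$:

- On the compact part $r\ge r_0$, we have $Q_i\succ0$ and $\chi\le2^{-k}$.
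- For $r_0/2\le r\le r_0$, both terms are positive definite.
- For $r\le r_0/2$, the base of $\chi$ is at least $2$, and $|Q_i|$ is bounded by a constant times a fixed power of that base. So (17) makes $\chi Q_H$ dominant.

Apply Lemma A.3 to the block diagonal matrix with blocks $Q_i+\chi Q_H$. It gives one $m\in1+\Sigma_0$ such that $m(Q_i+\chi Q_H)\in\Sigma$ for all $i$. Since $x=x^2+p_0$ and $1-x=(1-x)^2+p_0$, multiplication by $b_i$ preserves $\Sigma$. As $\sum_ib_i=1$, we obtain
$$m(Q_L+\chi Q_H)\in\Sigma.$$
Returning from $u$ to $\bar w_\alpha$ is a polynomial congruence, which also preserves $\Sigma$. This is (16), with slack term $m\mathcal S$ and
$$m_0=m(1+\chi r^{-2\alpha}),\qquad m_1=3m\chi r^{-2},\qquad m_2=\kappa m\chi.\qquad∎$$

For fixed $\gamma$, the constraint (16) is affine in the variables (15). It remains valid when $\gamma$ increases. Bounding degrees and representing the sums of squares by Gram matrices thus gives, for each integer $d\ge1$:

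**SDP Problem:** Find (15) subject to (16), with $\gamma=d$ and with all unknown polynomials, including the factors $H$, of degree at most $d$.

The data of this problem are $\delta$, the coefficients of (1), the constant $c_1$, the numbers $\tau_j$, the coefficients of $T(0,h)$ and $T(1,h)$, and the relations (7). The $\tau_j$ and $T$ come from integrals and linear ODEs that do not involve the frequency. Theorem 5 treats these data as exact.

**Corollary 1.** *Let Assumption 1 hold, together with one of the following:*

- *(a) $\beta=1$;*
- *(b) $\alpha=1$;*
- *(c) $A_\alpha$ has no undamped eigenvalue, as is the case for parabolic systems;*
- *(d) $\beta=2$ and $\alpha$ is even.*

*Then (1) is exponentially stable if and only if the SDP Problem with $\delta=0$ is feasible for some $d$. The supremum of the $\delta$ for which it is feasible for some $d$ equals $-\omega_0$.*

*Proof.* In cases (a) and (c), condition (C1) is immediate. In case (b), (C2) holds because the resolvent is bounded on every line $\operatorname{Re}s=\omega>\omega_0$. In case (d), an undamped eigenvalue is purely imaginary and non-zero. The other eigenvalue is then its conjugate, which has the same travel time, so (C1) holds. ∎

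Case (a) includes linear Korteweg–de Vries and Kuramoto–Sivashinsky equations. Case (d) includes Schrödinger equations in real form and the beam model of [1]. Apart from well-posedness, there is no restriction on $F$ or on the lower-order coefficients.

### A. Examples

*Example 1: the test of [1] is not necessary.* The root functions $x$, $\sin2\pi kx$ and $x\cos2\pi kx$, $k\ge1$, form a Riesz basis [14]. In this basis $\mathcal A$ has the eigenvalue $-1$ and triangular $2\times2$ blocks with eigenvalue $-1-4\pi^2k^2$ and off-diagonal entry $-4\pi k$. So the equation is well posed with $\omega_0=-1$, and Corollary 1 certifies every $\delta<1$.

The LFs of [1] are $\frac12\langle\Xi w,w\rangle$, where $\Xi$ is multiplication by a polynomial $T_b$ plus an integral operator whose kernel is polynomial on each side of the diagonal. Coercivity forces $T_b(1)>0$, as one sees by concentrating $w$ near $1$. For real $w\in\mathcal B$, integration by parts gives
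$$\langle\Xi w,\mathcal Aw\rangle=w'(1)\big[(\Xi w)(1)-(\Xi w)(0)\big]+O(\|w\|_{\mathcal H^1}^2).$$
Within $\mathcal B$, the common value $w'(0)=w'(1)$ can be changed at will by a perturbation that is arbitrarily small in $\mathcal H^1$. If the LF does not increase along solutions, the bracket must therefore vanish on $\mathcal B$.

The bracket equals $T_b(1)w(1)+O(\|w\|)$, which is non-zero when $w(1)=1$ and $\|w\|$ is small. Thus no coercive LF of this form exists, at any degree.

*Example 2: non-algebraic data are needed.* The system is well posed by the method of characteristics, and Corollary 1(b) applies. The travel times are $t_1=\log(1+\theta_1)/\theta_1$ and $t_2=1/\theta_2$. The trace $y(t)=w_1(0,t)$ satisfies
$$y(t)=y(t-t_1)-y(t-t_2),\qquad t>\max(t_1,t_2).$$
On the curve $t_1=t_2$ all solutions vanish in finite time, so our test certifies every point of this curve.

With $\delta=0$ and $T=I$, we have $\det(I-GZ)=1-\zeta_1+\zeta_2$. This vanishes at $(e^{i\pi/3},e^{2i\pi/3})$. If $t_1/t_2$ is irrational, Kronecker's theorem shows that this point is a limit of points $e^{-i\nu\tau}$ with $\nu\to\infty$. By (9), the system is then not exponentially stable. Hence the set of stable parameters has empty interior.

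Consider any sequence of SDPs whose data are semialgebraic in $(\theta_1,\theta_2)$ and whose feasibility implies exponential stability in $\mathcal L_2$. This includes the tests of [1] and [3]. By the Tarski–Seidenberg theorem, each SDP is feasible on a semialgebraic set. That set has empty interior, so it lies in an algebraic curve. Such a curve meets the transcendental analytic curve $\theta_2=\theta_1/\log(1+\theta_1)$ in at most countably many points. The whole sequence therefore certifies at most countably many of the systems with $t_1=t_2$.

*Example 3: the hypothesis "(C1) or (C2)" cannot be deleted.* Put $y=b^Tw(0)$. Integration by parts gives $\operatorname{Re}\langle\mathcal Aw,w\rangle=-|y|^2$. Thus $1-\mathcal A$ is injective, hence surjective, and the Lumer–Phillips theorem gives well-posedness. We claim that the system is exponentially stable if and only if
$$\Delta(\theta):=\inf\{|k^3-\theta l^3|:k,l\in\pi(2\mathbb Z+1)\}>0.$$
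Similar arithmetic effects are known for coupled strings [15].

The function $w=\operatorname{col}(e^{ikx},-e^{ilx})$ lies in $\mathcal B$, and $\|(ik^3-\mathcal A)w\|=|k^3-\theta l^3|$. So $\Delta>0$ is necessary.

Conversely, suppose $\Delta>0$. Expand both components of $w$ in the orthonormal basis $e^{ikx}$, $k\in\pi(2\mathbb Z+1)$. The coefficients satisfy
$$(s-i\nu_p)\hat w_p=\hat f_p-y,\qquad y=\sum_p\hat w_p,$$
where $\nu_p$ runs through the numbers $k^3$ and $\theta k^3$. Let $\operatorname{Re}s\ge0$, and let $\nu_{p_*}$ be nearest to $\operatorname{Im}s$. The $\nu_p$ are uniformly separated and $|k^3-l^3|\ge|k-l|^3/4$, so $\sum_{p\ne p_*}|s-i\nu_p|^{-1}\le C$.

The first identity then gives $\sum_{p\ne p_*}|\hat w_p|\le C(\|f\|+|y|)$, and the second bounds $|\hat w_{p_*}|$ in the same way. Since $|y|^2\le\|f\|\|w\|$, we obtain $\|w\|\le C\|f\|$. Theorem 1 proves the claim.

For $0<\eta\le1$, the set $\{\Delta<\eta\}$ is open and dense in $[2,3]$. Each $l$ contributes $O(|l|)$ intervals of length $2\eta/|l|^3$, so its measure is $O(\eta)$. Thus almost every $\theta$ is stable. By Baire's theorem, every interval also contains uncountably many $\theta$ that are not.

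An SDP whose data are semialgebraic or real analytic in $\theta\in[2,3]$ is feasible on a finite union of points and intervals, by quantifier elimination. If its feasibility implies stability for all but countably many $\theta$, no interval can occur. A sequence of such SDPs therefore misses almost every stable system in this family. This applies to our hierarchy too: the relations (7) are trivial for irrational $\theta^{1/3}$, and the remaining data can be chosen analytic in $\theta$.

## VI. CONCLUSION

Under Assumption 1 and either (C1) or (C2), we obtained an SDP hierarchy that is necessary and sufficient for exponential stability and recovers the exact decay rate. It treats parabolic, hyperbolic and dispersive equations in one formulation.

The test takes well-posedness as a hypothesis, for which [5] gives sufficient SDP conditions. It uses exact real data, and it yields a resolvent bound rather than an LF. We have not bounded the required degree or run numerical experiments. Leading coefficients that are singular or have crossing eigenvalues remain to be treated.

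## APPENDIX

We first extend the resolvent bound to residuals in all rows of (4).

**Lemma A.1.** *Let $\rho\in\mathcal C$, with $s$ in the resolvent set. Every $U\in\mathcal H^1$ with $\hat F(h)U^b=0$ satisfies*
$$\|U\|\le C\big(r+r^{1-\alpha}N(s)\big)\|U'-MU\|.$$

*Proof.* Let $g=U'-MU$, and let $S$ be the block shift with identities on its superdiagonal. Split $[0,1]$ into $\ell=\lceil1/r\rceil$ equal intervals. On each of them we seek a control $u$ and a solution of
$$X'=(1+\rho)SX+g+Eu$$
that vanishes at both ends.

After the interval is stretched to length one, the state matrix is $\vartheta S$, where $\vartheta=(1+\rho)/\ell$ and $\frac12\le|\vartheta|\le1$. The forcing is $(g+Eu)/\ell$. The pair $(\vartheta S,E)$ is controllable, and by compactness its Gramian has a uniformly bounded inverse. We can therefore choose $u$ with
$$\|u\|\le C\|g\|,\qquad\|X\|\le Cr\|g\|.$$

The function $W=U-X\in\mathcal H^1$ satisfies $W^b=U^b$ and
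$$W'-MW=\big(M-(1+\rho)S\big)X-Eu.$$
The right side has norm at most $C\|g\|$, and only its last block is non-zero. Hence $W$ is the scaled vector of $w=h^{\alpha-1}W_0\in\mathcal B$, and $\|f\|\le C\|g\|$ by (4). It follows that $\|W_0\|\le Cr^{1-\alpha}N(s)\|g\|$.

Finally, $W_k=h^k\partial_x^kW_0$. The interpolation inequality for intermediate derivatives gives, for any $\epsilon>0$,
$$\|W\|\le\epsilon r\|W_{\alpha-1}'\|+C_\epsilon\|W_0\|\le C\epsilon(\|W\|+r\|f\|)+C_\epsilon\|W_0\|.$$
Take $\epsilon$ small and add the bound on $X$. ∎

Far out on a ray in the interior of $\mathcal C$ we have $\operatorname{Re}s\ge cr^{-\alpha}$. Well-posedness alone then gives $N(s)\le Cr^\alpha$, and Lemma A.1 becomes
$$\|U\|\le Cr\|U'-MU\|.\tag{18}$$

*Proof of Lemma 1.* Suppose $\operatorname{Re}(\lambda\mu_j(x_0))=0$ for some $x_0$ and some $\lambda$ in the interior of $\mathcal C$. Let $a$ be a unit eigenvector of $M_0(x_0)$ for $\mu_j(x_0)$, and let $0\ne\phi\in C_c^\infty(0,1)$. Apply (18) to $U=\phi(x)e^{\rho\mu_j(x_0)x}a$, and let $\rho\to\infty$ along $\mathbb R_+\lambda$. We obtain
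$$1\le C\sup_{x\in\operatorname{supp}\phi}|M_0(x)-M_0(x_0)|.$$
This is false if $\phi$ is supported close to $x_0$. So $\operatorname{Re}(\rho\mu_j(x))$ has no zero on the connected set in question, and its sign is constant. ∎

The first part of Lemma 3 is a form of Birkhoff regularity. For scalar operators, its relation to resolvent growth is studied in [16].

*Proof of Lemma 3.* The matrix $\operatorname{col}(T_{\rm in},T_{\rm out})$ is invertible at $h=0$. Hence $\hat F=F_1T_{\rm in}+F_2T_{\rm out}$, with $F_1,F_2$ rational and regular at $0$. For small $r$ and $U=T^{-1}V$, (5) gives
$$\|U'-MU\|\le C\big(\|V'-\rho\Lambda V\|+r^\alpha\|V\|\big).\tag{19}$$
Throughout this proof $\zeta=e^{-\rho\tau}$.

Suppose $F_1(0)$ is singular. Then there is $\xi_0$ with $\hat F(0)\xi_0=0$, $T_{\rm out}(0)\xi_0=0$ and $T_{\rm in}(0)\xi_0\ne0$. Let $\rho\to+\infty$ along the real axis. Correcting the pivot entries gives $\xi=\xi_0+O(r)$ with $\hat F(h)\xi=0$. Put $a=T_{\rm in}\xi$ and $b=T_{\rm out}\xi=O(r)$, and define
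$$V_j(x)=e_j(x)a_j+(b_j-\zeta_ja_j)\max\{0,\,1-|x-x_j^{\rm out}|/r\}.$$
Then $U=T^{-1}V$ has $U^b=\xi$. By Lemma 1, $\|e_j\|$ is of exact order $r^{1/2}$, and $\zeta_j$ is exponentially small. So $\|V\|$ is of exact order $r^{1/2}$, and $\|V'-\rho\Lambda V\|=O(r^{1/2})$. Now (18) and (19) give $r^{1/2}\le Cr^{3/2}$, which is false. Thus $F_1(0)$ is invertible, and we set $G=-F_1^{-1}F_2$.

To prove (9), choose a unit vector $a$ with $|a-GZa|=\sigma$. Then $1\le\sigma+C|Za|$. Let $\phi_j(x)$ be the affine function equal to $(GZa)_j$ at $x_j^{\rm in}$ and to $a_j$ at $x_j^{\rm out}$, and put $V_j=e_j\phi_j$. The incoming values of $V$ are $GZa$ and its outgoing values are $Za$. So $U=T^{-1}V$ satisfies $\hat F(h)U^b=0$.

Since $|\zeta_j|\le|e_j|\le1$, we have
$$|Za|-\sigma\le|V(x)|\le C,\qquad\|V'-\rho\Lambda V\|\le\sigma.$$
Lemma A.1 and (19) now yield
$$1\le C(\sigma+\|V\|)\le C\big(1+r^{1-\alpha}N(s)\big)(\sigma+r^\alpha).\qquad∎$$

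The last two lemmas are known in substance, and we prove them for completeness. The first belongs to the theory of Arens and Singer [17].

**Lemma A.2.** *Let $t$ be a vector with positive entries, and let $P$ be a holomorphic polynomial with $\inf_{\operatorname{Re}z\ge0}|P(e^{-zt})|>0$. Suppose that $|\zeta_j|\le1$ for all $j$, and that $\zeta^a=\zeta^b$ whenever $a\cdot t=b\cdot t$. Then $P(\zeta)\ne0$.*

*Proof.* Put $\phi(z)=P(e^{-zt})$. Letting $z\to+\infty$ shows that $P(0)\ne0$. Grouping the Taylor series of $1/P$ by the value $\ell=a\cdot t$ gives
$$1/\phi(z)=\sum_\ell d_\ell e^{-\ell z},$$
with absolute convergence for large $\operatorname{Re}z$. Hence, for large real $y$,
$$d_\ell=\lim_{L\to\infty}\frac1{2L}\int_{-L}^L\frac{e^{\ell(y+i\nu)}}{\phi(y+i\nu)}\,d\nu.$$

The derivative of $\phi$ is bounded on $\operatorname{Re}z\ge-1$. So $1/\phi$ is holomorphic and bounded on $\operatorname{Re}z\ge-\eta$ for some $\eta>0$. By Cauchy's theorem we may take $y=-\eta$, which gives $|d_\ell|\le Ce^{-\eta\ell}$. Thus $\sum_\ell|d_\ell|<\infty$.

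The map $\psi(a\cdot t)=\zeta^a$ is well defined and bounded by one. It satisfies $\psi(0)=1$ and $\psi(\ell_1+\ell_2)=\psi(\ell_1)\psi(\ell_2)$. The identity $\phi\cdot\sum_\ell d_\ell e^{-\ell z}=1$ holds coefficient by coefficient, so we may replace $e^{-\ell z}$ by $\psi(\ell)$. This gives $P(\zeta)\sum_\ell d_\ell\psi(\ell)=1$. ∎

The Krivine–Stengle Positivstellensatz [18, Section 4.4] states that, for any real polynomial $p>0$ on $\mathcal P$, there is $\hat p\in\Sigma_0$ with $\hat pp\in1+\Sigma_0$. It does not require compactness. We use the following matrix version; see also [19].

**Lemma A.3.** *If a Hermitian polynomial matrix $Q(\rho,\zeta)$ is positive definite on $\mathcal P$, then $mQ\in\Sigma$ for some $m\in1+\Sigma_0$.*

*Proof.* We use induction on the size of $Q$, the empty matrix being trivial. Write
$$Q=\begin{bmatrix}p&b^*\\b&Q_1\end{bmatrix},\qquad pQ=\begin{bmatrix}p\\b\end{bmatrix}\begin{bmatrix}p\\b\end{bmatrix}^*+\begin{bmatrix}0&0\\0&pQ_1-bb^*\end{bmatrix}.$$
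On $\mathcal P$ we have $p>0$ and $pQ_1-bb^*\succ0$. By induction there is $\tilde m\in1+\Sigma_0$ with $\tilde m(pQ_1-bb^*)\in\Sigma$. Take $\hat p$ as above and multiply the second identity by $\tilde m\hat p$. The claim follows with $m=\tilde m\hat pp$. ∎
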